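# Near-linear time approximation for martingale optimal transport with one-dimensional marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving martingale optimal transport for finitely supported marginals on the real line. For two marginals with $N$ atoms in total and an arbitrary payoff, we compute in $O(\delta^{-2}N^2\ln^2N)$ arithmetic operations an exact martingale coupling and an exact superhedge, with a duality gap of at most $\delta$ times the oscillation of the payoff. The only assumption is the convex order, and the bound does not depend on the positions or the weights of the atoms. We extend the result to several dates, to payoffs that depend on the path through a finite state variable and, with a randomized algorithm, to any fixed number of assets with individually prescribed laws. For two marginals and a nonnegative payoff, we also reach any fixed relative accuracy in polylogarithmic parallel time. When joint laws on $\mathbb R^d$ are prescribed, we only match them approximately.

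## 1 Introduction

Martingale optimal transport gives the highest price of a derivative among the models calibrated to the call options. Its dual is the search for the cheapest superhedge. The problem originates in the work of Hobson [21], and was formulated by Beiglböck, Henry-Labordère & Penkner [4] and by Galichon, Henry-Labordère & Touzi [18]. In its basic form, one maximizes $\mathbb P[c]$ over the set $\mathcal M(\mu,\nu)$ of martingale couplings of two probability measures. By Strassen [30], this set is nonempty exactly when $\mu\preceq\nu$ in the convex order.

This paper is about the cost of solving the problem when the marginals have $N$ atoms in total. For classical transport, Altschuler, Weed & Rigollet [1] showed that a fixed accuracy is reached in a time nearly linear in $N^2$, the size of the cost matrix. Their proof has two parts: the Sinkhorn algorithm reduces the marginal error at a rate that does not depend on the marginals, and an almost feasible plan can be rounded to a nearby feasible one. Blanchet, Jambulapati, Kent & Sidford [8] and Quanrud [28] improved the bound by writing transport as a packing linear program. See [2] for several marginals.

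To our knowledge, neither part has been available under the martingale constraint. Guo & Obłój [20] and De March [14] developed entropic schemes. The Sinkhorn rates of [14, Section 5.4] involve the size of the dual iterates, which is controlled by the smallest weight of a martingale coupling with full support. The later convergence theorems [7, 11, 23] require such a coupling or a strict convex order, and their constants depend on the marginals. Mattesini & Wiesel [26] repair almost feasible plans by means of a martingale coupling with density bounded above and below, see also [12]. The difficulty is real, since a martingale with almost the right marginals may give a completely wrong price (Example 7.1). General interior point methods avoid these assumptions. The bound of Lee & Sidford [24] gives $N^{5/2}$ operations, up to logarithms of the accuracy and of the data.

We prove that the near-linear bound holds on the line, with no assumption beyond the convex order. The algorithm returns an exact martingale coupling and an exact superhedge, so it certifies its own accuracy. Our main result, Theorem 5.1, covers the problem with several assets and several dates in which the law of each asset is known at each date [10, 16]. As in [17], the payoff may depend on the path through a finite state variable. Suppose that the number of assets is fixed and that the marginals have equally many atoms. Then a duality gap of $\delta$ times the oscillation of the payoff, over $T$ periods, costs as much as $O(\delta^{-2}T\ln^2N)$ backward inductions. This is an expected cost when there are several assets.

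The proof has two ingredients. The first is that the problem is exactly a packing problem, once the calendar spreads are added to the constraints (Theorem 3.1). These constraints are redundant for the linear program, but they make rounding possible and they confine an optimal hedge to a simplex. The second is a way to follow the convex hull of an increasing sequence of functions without recomputing it at each step (Proposition 4.2). Hull computations are the bottleneck of the semi-dual method in [14].

We also give a deterministic parallel algorithm for two marginals on the line and a nonnegative payoff (Theorem 5.3). It has a relative error guarantee, and its number of iterations is polylogarithmic in $N$. For joint marginals on $\mathbb R^d$, which is the general setting of [14], we obtain less. The superhedge and the martingale property are exact, but the marginals are approximate (Proposition 5.4).

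Several tools are borrowed. Calendar spreads are the elementary case of the concave moderators of [6] and of the tangent convex functions of [15]. Completing a partial martingale coupling by comparing potential functions appears in [5], and our completion uses the inverse transform coupling of Jourdain & Margheriti [22]. The outer iteration is the multiplicative scheme of Garg & Könemann [19] and Young [32]. Mądry [25] accelerated this scheme for network flows by exploiting the monotonicity of the weights, and we do so by adapting the reweighting method of Clarkson [13]. The parallel algorithm adapts the blocking flows of Awerbuch, Khandekar & Rao [3].

Section 2 sets up the problem and Section 3 describes the algorithms. Section 4 explains how each of their steps is computed. Section 5 states the convergence rates, Section 6 contains the proofs, and Section 7 gives examples.

**Notation.** We write $p[f]$ for the integral of $f$ against a measure $p$, and $|p|$ for the mass of $p$. Arithmetic operations, comparisons and uniform random draws have unit cost. We do not study floating point errors. The constants in $O(\cdot)$ depend only on the dimension $d$.

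For a function $f$ on a finite set $Z\subset\mathbb R^d$ and $x\in\operatorname{conv}Z$, we set
$$f_{\rm conv}(x):=\min\{\xi[f]:\ \xi\text{ is a probability on }Z\text{ with mean }x\}=\max\{v:\ \exists h,\ v+h\cdot(y-x)\le f(y)\text{ on }Z\},$$
and $f_{\rm conc}:=-(-f)_{\rm conv}$. The minimum is attained by some $\xi$ with at most $d+1$ atoms. Both optimizers are computed in $O(|Z|)$ operations by linear programming in fixed dimension [27].

## 2 Preliminaries

### 2.1 The problem

We consider $d\ge1$ assets and the dates $0,\dots,T$, with $T\ge1$. For each date $t$ and asset $i$, we are given a probability measure $\mu_{t,i}$ on $\mathbb R$ with finite support $\mathcal X_{t,i}$. We assume throughout that $\mu_{t-1,i}\preceq\mu_{t,i}$, and we set
$$N:=\sum_{t,i}|\mathcal X_{t,i}|,\qquad \mathcal X_t:=\prod_i\mathcal X_{t,i},\qquad\Omega:=\prod_t\mathcal X_t.$$
Let $(X_t)_{0\le t\le T}$ be the canonical process, and let $X_{-1}:=\bar x$ be the vector of the means of the marginals.

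A *martingale measure* is a finite nonnegative measure on $\Omega$, of any mass, under which $(X_t)_{0\le t\le T}$ is a martingale. We denote by $\mathcal M$ the set of martingale probability measures under which $X_0$ has mean $\bar x$. The subset $\mathcal M(\boldsymbol\mu)$ consists of those under which each $X_{t,i}$ has law $\mu_{t,i}$. For a payoff $c:\Omega\to\mathbb R$, the problem is
$$\mathbf S(c):=\max_{\mathbb P\in\mathcal M(\boldsymbol\mu)}\mathbb P[c].$$
When $d=T=1$, we use the usual notation $\mu,\nu,\mathcal X,\mathcal Y$ and $\mathcal M(\mu,\nu)$.

A *portfolio* is a function on $\Omega$ of the form
$$\Psi=\sum_{t,i}\psi_{t,i}(X_{t,i})+\sum_{t=0}^Th_t(X_0,\dots,X_{t-1})\cdot(X_t-X_{t-1}).$$
Its price is $\operatorname{price}(\Psi):=\sum_{t,i}\mu_{t,i}[\psi_{t,i}]$, which equals $\mathbb P[\Psi]$ for every $\mathbb P\in\mathcal M(\boldsymbol\mu)$. It is a *superhedge* if $\Psi\ge c$ on $\Omega$. In that case $\mathbb P[c]\le\mathbf S(c)\le\operatorname{price}(\Psi)$.

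We measure the duality gap against the width of the price interval when no option is traded:
$$B:=\max_{\mathbb Q\in\mathcal M}\mathbb Q[c]-\min_{\mathbb Q\in\mathcal M}\mathbb Q[c]\ \le\ \max c-\min c.$$

### 2.2 Description of the payoff

The payoff is given on a *lattice*. This consists of disjoint finite sets of states $\mathcal S_{-1}=\{o\},\mathcal S_0,\dots,\mathcal S_{T-1},\mathcal S_T=\{\dagger\}$, and of maps
$$(s,y)\in\mathcal S_{t-1}\times\mathcal X_t\longmapsto sy\in\mathcal S_t.$$
Each state $s\in\mathcal S_t$ with $0\le t<T$ records a current price $x(s)\in\mathcal X_t$, so that $x(sy)=y$. We set $x(o):=\bar x$. The pairs $(s,y)$ are the *transitions*. We denote by $E$ their number, and by $V$ the number of states other than $\dagger$.

A path in $\Omega$ determines $T+1$ successive transitions starting from $o$. We identify a function on transitions with its sum along the path, and we assume that $c$ is given in this form. This is no restriction, since the state may be the whole past, but much smaller lattices often suffice (Example 7.3). For $d=T=1$ we take $\mathcal S_0=\mathcal X$, so that $V\le N$ and $E\le N^2$. For an $\mathbb R^d$-valued function $h$ on states, we write $h^\otimes(s,y):=h(s)\cdot(y-x(s))$.

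The algorithms store a measure on $\Omega$ through its *flow*, which is the mass carried by each transition. The flow of $\mathbb P\in\mathcal M(\boldsymbol\mu)$ defines a Markov chain on the lattice with the same flow. This chain belongs to $\mathcal M(\boldsymbol\mu)$ and gives $c$ the same expectation. It is the model that we return.

### 2.3 Normalization

Set $\bar v(\dagger):=0$ and, backward in time, $\bar v(s):=\big(c(s,\cdot)+\bar v(s\,\cdot)\big)_{\rm conc}(x(s))$. Let $\bar h(s)$ be a corresponding slope. Then
$$\ell(s,y):=\bar v(s)+\bar h^\otimes(s,y)-c(s,y)-\bar v(sy)\ge0,\qquad c=\bar v(o)+\bar h^\otimes-\ell\ \text{ on }\Omega.\tag{2.1}$$
The function $\ell$ vanishes on the supports of the optimal kernels, so $\bar v(o)=\max_{\mathcal M}\mathbb Q[c]$. Doing the same for $-c$ gives $B$ in $O(E)$ operations.

If $B=0$, the superhedge $\bar v(o)+\bar h^\otimes$ and any element of $\mathcal M(\boldsymbol\mu)$ are optimal. Such an element is given by Proposition 4.1 with $p=0$. Otherwise we may rescale $c$ so that $B=1$, and then
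$$0\le\mathbb Q[\ell]=\bar v(o)-\mathbb Q[c]\le1\quad\text{for all }\mathbb Q\in\mathcal M.\tag{2.2}$$

## 3 Algorithms

### 3.1 The packing formulation

For $k\in\mathbb R$, let
$$g_k(x,y):=(y-k)^+-(x-k)^+-\mathbf 1_{\{x>k\}}(y-x)\ \ge0.$$
To each $k\in\mathcal X_{t,i}$ we attach two nonnegative portfolios:

- the *digital* $\mathbf 1_{\{X_{t,i}=k\}}$, with price $\mu_{t,i}[\{k\}]$;
- for $t\ge1$, the *calendar spread* $g_k(X_{t-1,i},X_{t,i})$, with price $U_{t,i}(k):=(\mu_{t,i}-\mu_{t-1,i})[(\cdot-k)^+]\ge0$.

A *completion* of a martingale measure $p$ is a measure $\mathbb P\in\mathcal M(\boldsymbol\mu)$ such that $\mathbb P\ge p$.

**Theorem 3.1.** *A martingale measure $p$ has a completion if and only if $p[a]\le\operatorname{price}(a)$ for every digital and every calendar spread $a$.*

Let $g^0$ be the sum of the calendar spreads with zero price. A transition is *allowed* if $g^0$ vanishes on it. A martingale measure is *admissible* if it uses only allowed transitions, and $\mathcal M^\circ$ is the set of admissible elements of $\mathcal M$. Clearly $\mathcal M(\boldsymbol\mu)\subset\mathcal M^\circ$.

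Every state $s\neq\dagger$ has a kernel with mean $x(s)$ carried by its allowed transitions. At $o$, take $\bigotimes_i\mu_{0,i}$. At $s\in\mathcal S_{t-1}$ with $t\geq1$, take the product over $i$ of the kernels at $x_i(s)$ of martingale couplings of $(\mu_{t-1,i},\mu_{t,i})$.

Let $a_1,\dots,a_m$ be the digitals and the calendar spreads with positive price, each divided by its price. Then $2\le m\le2N$. We set
$$\kappa(p):=\max_rp[a_r].$$
Because of the digitals, $\kappa(p)\ge|p|$. Theorem 3.1 says that $p/\kappa(p)$ has a completion whenever $p\ne0$ is admissible.

**Corollary 3.2.** *Let $\mathbb Q\in\mathcal M^\circ$, and let $\mathbb P$ be a completion of $\mathbb Q/\kappa(\mathbb Q)$. Then*
$$\mathbb P[c]\ge\mathbb Q[c]-B\big(\kappa(\mathbb Q)-1\big).\tag{3.1}$$
*Consequently,*
$$\mathbf S(c)=\max_{\mathbb Q\in\mathcal M^\circ}\Big\{\mathbb Q[c]-B\big(\kappa(\mathbb Q)-1\big)\Big\}=\min_{w\ge0,\ \sum w_r=B}\Big\{B+\max_{\mathbb Q\in\mathcal M^\circ}\mathbb Q\Big[c-\sum_rw_ra_r\Big]\Big\}.\tag{3.2}$$

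Both results are proved in Subsection 6.1.

**Remark 3.3.** The last problem in (3.2) is the semi-dual problem of [14, Section 3.2], restricted to a simplex whose size does not depend on how close the marginals are to violating the convex order. The algorithms below take multiplicative steps in $w$. In this sense they put the entropy on the hedge instead of the coupling.

For positive weights $w_1,\dots,w_m$, we write from now on
$$\pi:=\sum_rw_ra_r,\qquad W:=\sum_rw_r=\operatorname{price}(\pi).$$
The function $\pi$ is positive on every transition.

### 3.2 The semi-dual multiplicative algorithm

**Algorithm 1.** Assume that $B=1$. Set $\varepsilon:=\delta/6$, $\gamma:=\varepsilon/(4T+4)$ and $\Theta:=\lceil\varepsilon^{-2}\ln m\rceil$. Start from $p=0$ and $w_r=1$ for all $r$. While $|p|<\Theta$, repeat the following two steps.

1. Set $\theta:=\pi+W\ell$ and $v(\dagger):=0$. Go through the states backward in time. At the state $s$, apply Proposition 4.2 to $f_s(y):=\theta(s,y)+v(sy)$, restricted to the allowed transitions. This gives a number $v(s)$, a vector $h(s)$, and a kernel $\xi_s$ with mean $x(s)$ on at most $d+1$ allowed transitions, such that
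$$v(s)+h^\otimes(s,y)\le f_s(y)\ \text{ for allowed }(s,y),\qquad\xi_s[f_s]\le(1+\gamma)^2v(s).\tag{3.3}$$
2. Let $q\in\mathcal M^\circ$ be the law of the chain with kernels $\xi_s$, and let $\tau:=1/\kappa(q)\le1$. Update
$$p\leftarrow p+\tau q,\qquad w_r\leftarrow w_r\big(1+\varepsilon\tau q[a_r]\big).$$

Return a completion $\mathbb P$ of $p/\kappa(p)$, and the portfolio
$$\Psi:=\bar v(o)+\bar h^\otimes+\frac{\pi+Lg^0-v(o)-h^\otimes}{W}.\tag{3.4}$$
Here $\pi,W,v,h$ are taken from step 1 of an iteration at which $v(o)/W$ is largest. The constant $L$ is large enough that $v(s)+h^\otimes\le f_s+Lg^0$ on all transitions.

### 3.3 The parallel algorithm

Here $d=T=1$ and $c\ge0$, and we work directly on $\Omega=\mathcal X\times\mathcal Y$. An *elementary measure* is an admissible measure of one of the forms
$$\delta_{(x,x)},\qquad\frac{\delta_{(x,y)}}{x-y}+\frac{\delta_{(x,y')}}{y'-x}\quad\text{with }y<x<y'.$$
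Let $\phi$ be a function on the allowed pairs, and write $h^\otimes(x,y)=h(x)(y-x)$. Comparing the upper and the lower bounds on $h(x)$ shows that
$$e[\phi]\le0\text{ for all elementary }e\iff\phi\le h^\otimes\text{ on the allowed pairs, for some }h.\tag{3.5}$$

Let $u>0$ be a capacity on the allowed pairs. An admissible measure $q\le u$ is *blocking for $\phi$* if $q[\phi]\ge0$, and if every elementary $e$ with $e[\phi]>0$ charges a pair at which $q=u$.

Let $\pi_0:=\sum_ra_r$, and let $\rho$ be the maximum of $e[c]/e[\pi_0]$ over the elementary measures. If $\rho=0$, then (3.5) gives a superhedge $h^\otimes+Lg^0$ with zero price, and every martingale coupling is optimal. Otherwise we proceed as follows.

**Algorithm 2.** Compute $\bar\rho\in[\rho,2\rho]$. Set $\varepsilon:=\delta/3$, $\Theta:=\lceil\varepsilon^{-2}\ln m\rceil$, and $\sigma:=\Theta/(N^2\pi_0)$ on the allowed pairs. Start from $p=0$, $w_r=1$ and $\lambda=1/\bar\rho$. While $\kappa(p)<\Theta$, set $\phi:=\lambda c-\pi$ and perform one of the following two rounds.

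1. If $\phi\le h^\otimes$ on the allowed pairs for some $h$, record the superhedge $(\pi+h^\otimes+Lg^0)/\lambda$, with $L$ large enough. Its price is $W/\lambda$. Update $\lambda\leftarrow(1+\varepsilon)\lambda$.
2. Otherwise, compute a blocking measure $q$ for $\phi$ with capacity $u:=(p+\sigma)/(2\Theta)$. Update $p\leftarrow p+q$ and $w_r\leftarrow w_r(1+\varepsilon q[a_r])$.

Return a completion of $p/\kappa(p)$ and the cheapest recorded superhedge.

## 4 Solutions to the computational problems

### 4.1 Evaluating the portfolios

A nonnegative combination $\sum_k\beta_kg_k(x,y)$ equals $\chi(y)-\chi(x)-\chi'(x)(y-x)$, where $\chi:=\sum_k\beta_k(\cdot-k)^+$ and $\chi'$ is its left derivative. Once the supports are sorted, these functions are tabulated for all $(t,i)$ in $O(N)$ operations by cumulative sums. After that, $\pi$ and $g^0$ are evaluated on any transition in $O(1)$ operations. In particular, $\theta$ is never stored as a table, and the constant $L$ is found in one pass over the transitions.

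Conversely, let $p$ be a martingale measure, and let $p_{t,i}$ be its image under $X_{t,i}$. Then
$$p\big[g_k(X_{t-1,i},X_{t,i})\big]=(p_{t,i}-p_{t-1,i})[(\cdot-k)^+].\tag{4.1}$$
Hence all the numbers $p[a_r]$ are obtained from the marginals of $p$ in $O(N)$ operations.

### 4.2 Restoring the marginals

**Proposition 4.1.** *Given the flow of a measure $p$ that satisfies the condition of Theorem 3.1, the flow of a completion is computed in $O(E+N^2)$ operations. For $d=T=1$, this can be done in parallel time polylogarithmic in $N$.*

We prove this together with Theorem 3.1, in Subsection 6.1.

### 4.3 Following the convex hull of increasing functions

Algorithm 1 may perform of the order of $\delta^{-2}N\ln N$ iterations, so we cannot afford a full backward induction in each of them. We use instead the fact that the functions $f_s$ only increase.

**Proposition 4.2.** *Let $Z\subset\mathbb R^d$ have $M$ points, and let $x\in\operatorname{conv}Z$, $\gamma\in(0,1]$ and $\Lambda\ge2$. At most $J$ positive functions $f_1\le f_2\le\dots\le\Lambda f_1$ on $Z$ are revealed one at a time. Each may depend on the previous answers, and can be evaluated at a point in $O(1)$ operations.*

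*There is a randomized algorithm that answers $f_j$ with a number $v_j$, a vector $h_j$, and a probability $\xi_j$ with mean $x$ on at most $d+1$ points of $Z$, such that always*
$$(f_1)_{\rm conv}(x)=v_1\le v_2\le\cdots,\qquad v_j+h_j\cdot(y-x)\le f_j(y)\ \text{ on }Z,\qquad\xi_j[f_j]\le(1+\gamma)^2v_j.$$
*Its expected total number of operations is $O\big((J+M\gamma^{-1}\ln\Lambda)\ln(2M)\big)$. For $d=1$, a deterministic algorithm achieves the same bound.*

The proof is in Subsection 6.2.

### 4.4 Computing blocking measures

**Proposition 4.3.** *For $d=T=1$, a blocking measure, the test (3.5), and a number $\bar\rho\in[\rho,2\rho]$ are each computed with $O(N^2\ln N)$ operations, in parallel time polylogarithmic in $N$.*

The proof is in Subsection 6.4.

## 5 Convergence rates

### 5.1 Convergence rate for the semi-dual algorithm

**Theorem 5.1.** *Fix $d\ge1$. Let the marginals $\mu_{t,i}$ be finitely supported on $\mathbb R$ and nondecreasing in $t$ for the convex order. Let $c$ be any payoff on a lattice with $V$ states and $E$ transitions, and let $\delta\in(0,1)$. Then Algorithm 1, preceded by the normalization of Subsection 2.3, returns $\mathbb P\in\mathcal M(\boldsymbol\mu)$ and a superhedge $\Psi$ such that*
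$$\mathbb P[c]\le\mathbf S(c)\le\operatorname{price}(\Psi)\le\mathbb P[c]+\delta B.$$
*The number of operations is*
$$O\big(\delta^{-2}(TE+NV+N^2)\ln^2N\big).$$
*The algorithm is deterministic for $d=1$. For $d\ge2$, its output is always correct and the operation count holds in expectation.*

The proof is in Subsection 6.3.

**Corollary 5.2.** *For two marginals on the line, the number of operations is $O(\delta^{-2}N^2\ln^2N)$. If all the marginals have the same number of atoms, it is $O(\delta^{-2}TE\ln^2N)$, in expectation when $d\geq2$.*

**Proof.** In the first case, $V\le N$ and $E\le N^2$. In the second case, let $n$ be the common number of atoms. Then $N\le2dTn$, $E=Vn^d$ and $V\ge Tn^d$. Hence $NV\le2dTE$ and $N\le2dV$. $\square$

For fixed $\delta<1/2$, the first bound is optimal up to the logarithms, see Example 7.2.

### 5.2 Convergence rate for the parallel algorithm

**Theorem 5.3.** *Let $\mu\preceq\nu$ be supported on $\mathbb R$, with $N$ atoms in total. Let $c\ge0$ and $\delta\in(0,1)$. Algorithm 2 is deterministic, and returns $\mathbb P\in\mathcal M(\mu,\nu)$ and a superhedge $\Psi$ such that*
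$$\mathbb P[c]\ge(1-\delta)\operatorname{price}(\Psi).$$
*It stops after $O(\delta^{-4}\ln^3N)$ rounds. Each round takes $O(N^2\ln N)$ operations, and a parallel time polylogarithmic in $N$.*

The proof is in Subsection 6.4.

### 5.3 Joint marginals

Theorem 3.1 relies on the fact that the convex order on the line is tested by call options. For joint marginals in dimension $d\ge2$ the problem is unstable [9], and we have no analogue of the completion. The rest of the argument gives the following.

**Proposition 5.4.** *Fix $d\ge1$. Let $\mu\preceq\nu$ be finitely supported on $\mathbb R^d$, with $N$ atoms in total. Let $0\le c\le1$ and $\delta\in(0,1)$. In $O(\delta^{-4}N^2\ln^2N)$ expected operations, one computes a martingale probability measure $\mathbb Q$ and a triple $(\varphi,\psi,h)$ such that*

- *the marginals of $\mathbb Q$ are bounded by $(1+\delta)\mu$ and $(1+\delta)\nu$;*
- *$\varphi(x)+\psi(y)+h(x)\cdot(y-x)\ge c(x,y)$ on the product of the supports;*
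- *$\mu[\varphi]+\nu[\psi]\le\mathbb Q[c]+\delta$.*

Unlike in Theorem 5.1, the number $\mathbb Q[c]$ need not be a lower bound for the value. The proof is in Subsection 6.5.

## 6 Proofs of the results

### 6.1 Completion

**Proof of Theorem 3.1 and Proposition 4.1.** The condition is necessary, because the digitals and the calendar spreads are nonnegative. Assume now that it holds.

*Step 1: the remainders are in convex order.* The digital constraints say that $\bar\mu_{t,i}:=\mu_{t,i}-p_{t,i}$ is nonnegative. These measures all have mass $1-|p|$, and their first moments do not depend on $t$. Fix $t\ge1$ and $i$, and set
$$\Delta(k):=(\bar\mu_{t,i}-\bar\mu_{t-1,i})[(\cdot-k)^+].$$
By (4.1) and the calendar constraints, $\Delta\ge0$ on $\mathcal X_{t,i}$. Between two consecutive points of $\mathcal X_{t,i}$, the function $\Delta$ is affine minus convex. It is therefore concave there, and so nonnegative. Outside $\operatorname{conv}\mathcal X_{t,i}$, which contains $\mathcal X_{t-1,i}$, it vanishes. Hence $\bar\mu_{t-1,i}\preceq\bar\mu_{t,i}$.

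*Step 2: an explicit coupling.* If $|p|=1$, then $p$ is its own completion. Otherwise let $F$ and $G$ be the quantile functions of $\bar\mu_{t-1,i}$ and $\bar\mu_{t,i}$, normalized to mass one. Following [22], set $A_\pm(u):=\int_0^u(F-G)^\pm$. The convex order gives $A_+\ge A_-$ and $A_+(1)=A_-(1)$.

For all but finitely many $\zeta\in(0,A_+(1))$, the points $u:=A_+^{-1}(\zeta)$ and $u':=A_-^{-1}(\zeta)$ are well defined, with $u\le u'$, and
$$y:=G(u)<x:=F(u)\le x':=F(u')<y':=G(u').$$
The two measures
$$\frac{\delta_x}{x-y}+\frac{\delta_{x'}}{y'-x'}\qquad\text{and}\qquad\frac{\delta_y}{x-y}+\frac{\delta_{y'}}{y'-x'}$$
have the same mass and the same first moment. Splitting each of $x,x'$ between $y$ and $y'$, while preserving its mean, therefore carries the first measure to the second.

We integrate these couplings in $d\zeta$ and add the identity coupling on $\{F=G\}$. Since $d\zeta=(x-y)\,du=(y'-x')\,du'$, the result is a martingale coupling of the two normalized remainders. The integrand is piecewise constant with $O(|\mathcal X_{t-1,i}|+|\mathcal X_{t,i}|)$ pieces. These pieces are found by cumulative sums and merging, which take polylogarithmic parallel time.

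*Step 3: conclusion.* For each asset, the couplings of Step 2 define a Markov martingale. Let $\bar{\mathbb Q}$ be the law under which these $d$ chains are independent. It is a martingale measure, and $p+(1-|p|)\bar{\mathbb Q}$ is a completion of $p$. The one-dimensional kernels are tabulated in $O(N^2)$ operations. One forward pass over the lattice then gives the flow of $\bar{\mathbb Q}$. $\square$

**Proof of Corollary 3.2.** Let $\kappa:=\kappa(\mathbb Q)\ge1$. We have $\mathbb P=\kappa^{-1}\mathbb Q+(1-\kappa^{-1})\bar{\mathbb Q}$ for some $\bar{\mathbb Q}\in\mathcal M$. Hence
$$\mathbb Q[c]-\mathbb P[c]\le(1-\kappa^{-1})B\le(\kappa-1)B,$$
which is (3.1). As $\kappa=1$ on $\mathcal M(\boldsymbol\mu)$, the first equality in (3.2) follows. The second one is the minimax theorem for a bilinear function on two polytopes. $\square$

### 6.2 Increasing convex hulls

**Proof of Proposition 4.2.** We may assume that $x=0$. Let $f$ denote the current function. We maintain $v$ and $h$ such that $v+h\cdot y\le f(y)$ on $Z$, starting from an optimal pair for $f_1$. This inequality is preserved when $f$ increases.

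Set $u:=(1+\gamma)v$. Each change of $v$ will raise it to at least $u$. Since $v\le f_{\rm conv}(0)\le\Lambda v_1$, the number $v$ takes $O(\gamma^{-1}\ln\Lambda)$ values. We call *stage* a period during which $v$ is constant.

*Step 1: the randomized algorithm.* We keep a measure $n$ on $Z$, which is reset to the counting measure at the start of each stage. To answer $f$, we repeat the following *trial*. Draw $R:=\lceil2(d+1)^2\ln(M+1)\rceil$ independent points with law $n/|n|$. Consider the system
$$u+h'\cdot y\le f(y)\quad\text{for all sampled }y,\tag{6.1}$$
in the unknown $h'\in\mathbb R^d$.

- (a) If (6.1) has no solution, duality gives a centered probability $\xi$ on at most $d+1$ sampled points with $\xi[f]<u$. We answer $(v,h,\xi)$.
- (b) Otherwise we fix a solution $h'$, and we compute $f_{\rm conv}(0)$ on the whole of $Z$. If it is at least $u$, we replace $(v,h)$ by an optimal pair for $f$. A new stage begins.
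- (c) In the remaining case, let $Z':=\{y\in Z:u+h'\cdot y>f(y)\}$. If $n[Z']\le|n|/(2d+2)$, we double $n$ on $Z'$. If not, the trial is *lost*.

With an alias table [31], rebuilt whenever $n$ changes, a draw costs $O(1)$. Thus a trial of type (a) costs $O(\ln(2M))$, and any other trial costs $O(M)$.

*Step 2: a stage contains at most $6(d+1)\ln M$ doublings.* Consider the $j$-th doubling of a stage, and let $f^*$ be the current function at that time. Since $f^*_{\rm conv}(0)<u$, there is a centered probability $\xi^*$ with at most $d+1$ atoms such that $\xi^*[f^*]<u$.

At each of the first $j$ doublings of the stage we had $f\le f^*$. Therefore
$$\int\big(u+h'\cdot y-f(y)\big)\,\xi^*(dy)\ge u-\xi^*[f^*]>0,$$
so that $Z'$ contained an atom of $\xi^*$. One of these atoms has thus been doubled at least $j/(d+1)$ times, and
$$2^{j/(d+1)}\le|n|\le M\Big(1+\frac1{2d+2}\Big)^j\le Me^{j/(2d+2)}.$$
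As $\ln2-\frac12>\frac16$, the claim follows. This bound holds for every outcome of the draws, however many functions are revealed during the stage.

*Step 3: lost trials are rare.* Condition on everything that precedes a trial. As $h'$ varies, the sets $Z'$ are the positivity sets of an affine space of functions of dimension at most $d$. Their Vapnik–Chervonenkis dimension is at most $d$, so there are at most $(M+1)^d$ of them by Sauer's lemma [29].

If the trial is lost, the sample has missed one of these sets whose relative weight exceeds $1/(2d+2)$. This has probability at most
$$(M+1)^de^{-R/(2d+2)}\le\frac1{M+1}.$$
Each trial that is not lost is therefore preceded on average by at most $1/M$ consecutive lost trials, at an expected cost of $O(1)$.

There are at most $J$ trials of type (a). By Step 2, there are $O(\gamma^{-1}\ln\Lambda\,\ln(2M))$ other trials that are not lost. This gives the stated bound.

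*Step 4: a deterministic algorithm for $d=1$.* We keep a stored copy $\tilde f\le f$, initially equal to $f_1$. Each $y\ne0$ has the key $(\tilde f(y)-u)/|y|$. The keys of the negative points and of the positive points are kept in two heaps. Let $k_-$ and $k_+$ be their minima, with the convention $\min\emptyset=+\infty$. To answer $f$, we repeat the following.

Suppose first that $k_-+k_+<0$, or that $0\in Z$ and $\tilde f(0)<u$. This gives a centered probability $\xi$ on at most two points with $\xi[\tilde f]<u$. If $f\le(1+\gamma)\tilde f$ on its support, we answer $(v,h,\xi)$. If not, we set $\tilde f(y):=f(y)$ at a point where this inequality fails, and we update its key.

In the opposite case, any real $h\in[-k_-,k_+]$ satisfies $u+hy\le\tilde f(y)$ on $Z$. We keep such an $h$, set $v:=u$, and rebuild the heaps.

Each point is updated $O(\gamma^{-1}\ln\Lambda)$ times, at a cost of $O(\ln(2M))$ each time. The heaps are rebuilt once per stage. The bound follows. $\square$

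### 6.3 Convergence of the semi-dual algorithm

**Proof of Theorem 5.1.** By Subsection 2.3, we may assume that $B=1$. Let $D$ be the largest value of $v(o)/W$ met so far.

*Step 1: the superhedge.* We sum the inequality $v(s)+h^\otimes(s,y)\le\theta(s,y)+v(sy)+Lg^0(s,y)$ along a path. This gives
$$v(o)+h^\otimes\le\pi+W\ell+Lg^0\quad\text{on }\Omega.\tag{6.2}$$
By (2.1), the portfolio (3.4) is a superhedge, and
$$\operatorname{price}(\Psi)=\bar v(o)+1-D.\tag{6.3}$$
Integrating (6.2) against any $\mathbb P_0\in\mathcal M(\boldsymbol\mu)$ and using (2.2), we also get
$$D\le1+\mathbb P_0[\ell]\le2.\tag{6.4}$$

*Step 2: growth of the weights.* Since $\theta\ge0$, the second inequality in (3.3) gives, by backward induction,
$$q[\theta]\le(1+\gamma)^{2T+2}v(o)\le(1+\varepsilon)v(o).$$
Hence $q[\pi]/W\le(1+\varepsilon)D-q[\ell]$. An iteration multiplies $W$ by $1+\varepsilon\tau q[\pi]/W$.

On the other hand, $\ln(1+\varepsilon z)\ge\varepsilon z/(1+\varepsilon)$ for $z=\tau q[a_r]\in[0,1]$. Summing over the iterations, we obtain at all times
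$$\frac{\varepsilon}{1+\varepsilon}\,\kappa(p)\le\max_r\ln w_r\le\ln W\le\ln m+\varepsilon\big((1+\varepsilon)D|p|-p[\ell]\big).\tag{6.5}$$

We always have $|p|\le\Theta+1$ and $D\le2$. Thus $W\le\Lambda$ for a deterministic number $\Lambda$ with $\ln\Lambda=O(\varepsilon^{-1}\ln N)$, and $\kappa(p)=O(\Theta)$. By the choice of $\tau$, each iteration increases $\sum_rp[a_r]$ by at least one. The algorithm therefore stops after at most
$$J=O(m\Theta)=O(\varepsilon^{-2}N\ln N)$$
iterations.

*Step 3: the duality gap.* At the end, let $\mathbb Q:=p/|p|\in\mathcal M^\circ$. We have $\ln m\le\varepsilon^2|p|$. By (6.5), together with $\ell\geq0$, $D\le2$ and $\varepsilon\le1/3$,
$$\kappa(\mathbb Q)+\mathbb Q[\ell]\le(1+\varepsilon)^2D+\varepsilon(1+\varepsilon)\le D+6\varepsilon.\tag{6.6}$$
The measure $\mathbb P$ is a completion of $p/\kappa(p)=\mathbb Q/\kappa(\mathbb Q)$. Combining (3.1), (2.2), (6.6) and (6.3), we get
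$$\mathbb P[c]\ge\bar v(o)+1-\mathbb Q[\ell]-\kappa(\mathbb Q)\ge\operatorname{price}(\Psi)-\delta.$$

*Step 4: the number of operations.* Each state runs its own instance of Proposition 4.2, whose assumptions we now check. Let $\theta_j$, $v_j$ and $f_{s,j}$ refer to iteration $j$. The weights start from one, increase, and stay below $\Lambda$. Hence $0<\theta_1\le\theta_2\le\dots\le\Lambda\theta_1$.

Suppose that $0\le v_1\le v_2\le\dots\le\Lambda v_1$ at the successors of $s$, which is true at $\dagger$. Then $0<f_{s,1}\le f_{s,2}\le\dots\le\Lambda f_{s,1}$. The proposition thus applies at $s$. It gives a nondecreasing sequence $v_j(s)$ with
$$v_j(s)\le(f_{s,j})_{\rm conv}(x(s))\le\Lambda v_1(s).$$
By backward induction, it applies at every state.

A state has at most $N^d$ transitions. Summing the bound of Proposition 4.2 over the states gives
$$O\big((JV+E\gamma^{-1}\ln\Lambda)\ln N\big)=O\big(\varepsilon^{-2}(NV+TE)\ln^2N\big).$$

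The rest of an iteration costs $O(V+N)$. Indeed, the kernels $\xi_s$ have at most $d+1$ atoms, so the flow and the marginals of $q$ are computed in $O(V)$ operations. The numbers $q[a_r]$ and the tables for $\pi$ take $O(N)$ operations by Subsection 4.1. Saving $w$, $v$ and $h$ takes $O(V+N)$ operations. Over the whole run this is $O(\varepsilon^{-2}(NV+N^2)\ln N)$.

Finally, the normalization, the constant $L$ and the completion cost $O(E+N^2)$. $\square$

### 6.4 Convergence of the parallel algorithm

**Proof of Proposition 4.3.** We treat each $x\in\mathcal X$ separately. If $x\in\mathcal Y$, set $q(x,x):=u(x,x)\mathbf 1_{\{\phi(x,x)>0\}}$.

To each allowed $y\ne x$, attach the score $\phi(x,y)/|y-x|$ and a half-open interval of length $u(x,y)|y-x|$. On each side of $x$, lay these intervals end to end from $0$, by decreasing score. The scores define two nonincreasing right-continuous step functions $S_-$ and $S_+$ on $[0,\infty)$, which we extend by $-\infty$. Let
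$$\zeta:=\min\{z\ge0:S_-(z)+S_+(z)\le0\}.$$
We define $q(x,y)|y-x|$ as the length of the part of the interval of $y$ that lies in $[0,\zeta)$.

Then $q\le u$. Each side has total length $\zeta$, so $q$ is a martingale measure. The points $y\ne x$ contribute $\int_0^\zeta(S_-+S_+)\ge0$ to $q[\phi]$. If $y<x<y'$ and $q<u$ at both pairs, their scores are at most $S_-(\zeta)$ and $S_+(\zeta)$. The corresponding elementary measure then has $e[\phi]\le0$. Thus $q$ is blocking. The test (3.5) only needs $\phi(x,x)$ and the largest score on each side.

For each pair $\omega$ charged by some elementary measure, let $e_\omega$ minimize $e[\pi_0]$ among the elementary measures that charge $\omega$. This requires one minimum on each side of each $x$. Set
$$\bar\rho:=2\max_\omega e_\omega[c]/e_\omega[\pi_0]\le2\rho.$$
Any elementary $e$ has a pair $\omega$ that contributes at least half of $e[c]$, and $e_\omega$ gives this pair the same weight. Hence $e[c]/e[\pi_0]\le2e_\omega[c]/e_\omega[\pi_0]$, and $\rho\le\bar\rho$.

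All these computations consist of sorting, merging, maxima and cumulative sums on $O(N)$ arrays of length $O(N)$. $\square$

**Proof of Theorem 5.3.** The cost of a round follows from Subsection 4.1 and Proposition 4.3.

We first make three observations. For every elementary $e$, the measure $e/e[\pi_0]$ has a completion. Since $c\ge0$, this gives $\mathbf S(c)\ge\rho\ge\bar\rho/2$. Next, the first round is of type 1, because $\bar\rho\ge\rho$. Finally, $\sigma[a_r]\le\sigma[\pi_0]\le\Theta$, so that $q[a_r]\le1$ in every round of type 2. It follows that, at all times,
$$\kappa(p)\le\Theta+1,\qquad W\le me^{\varepsilon(\Theta+1)}.\tag{6.7}$$

*Step 1: the number of rounds.* The $j$-th recorded superhedge has price $W\bar\rho(1+\varepsilon)^{1-j}$, and this price is at least $\mathbf S(c)\ge\bar\rho/2$. By (6.7), there are $O(\Theta)$ rounds of type 1.

Consider $j$ consecutive rounds of type 2. By (3.5), some elementary $e$ has $e[\phi]>0$ in the last of them. During these rounds $\lambda$ is constant and $\pi$ increases, so $e[\phi]>0$ in all of them. Each of these rounds therefore multiplies $p+\sigma$ by $1+1/(2\Theta)$ at one of the pairs charged by $e$, of which there are at most two.

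At any allowed pair we have $p\,\pi_0\le\sum_rp[a_r]\le2m\Theta$, so that $p+\sigma\le(1+2mN^2)\sigma$. Hence
$$\Big(1+\frac1{2\Theta}\Big)^{j/2}\le1+2mN^2,$$
and $j=O(\Theta\ln N)$. The total number of rounds is $O(\Theta^2\ln N)=O(\delta^{-4}\ln^3N)$.

*Step 2: the duality gap.* Let $C>0$ be the smallest recorded price. In a round of type 2, the last record used $\lambda/(1+\varepsilon)$ and a total weight at most $W$. Therefore $C\le(1+\varepsilon)W/\lambda$. Since $q[\phi]\ge0$, this round increases $W$ by
$$\varepsilon q[\pi]\le\varepsilon\lambda q[c]\le\varepsilon(1+\varepsilon)W\,q[c]/C.$$
As for (6.5), we deduce that
$$\frac{\varepsilon}{1+\varepsilon}\,\kappa(p)\le\ln m+\varepsilon(1+\varepsilon)\frac{p[c]}{C}.$$
At the end we have $\ln m\le\varepsilon^2\kappa(p)$. As $c\geq0$, the completion $\mathbb P$ satisfies
$$\mathbb P[c]\ge\frac{p[c]}{\kappa(p)}\ge\frac{C}{1+\varepsilon}\Big(\frac1{1+\varepsilon}-\varepsilon\Big)\ge(1-3\varepsilon)C.\qquad\square$$

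### 6.5 Joint marginals

**Proof of Proposition 5.4.** Take $T=1$, let $\mathcal X_0$ and $\mathcal X_1$ be the supports of $\mu$ and $\nu$, and let $\mathcal S_0:=\mathcal X_0$. Allow all transitions. Let the $a_r$ be the $N$ indicators of the atoms of $\mu$ and $\nu$, divided by their weights. Define $\ell$ by (2.1). Then (2.2) holds because $0\le c\le1$.

We run the loop of Algorithm 1 with $\frac\delta2\ell$ in place of $\ell$, and with $\varepsilon:=\delta^2/12$. The derivation of (6.2), (6.4), (6.6) and of the cost of the loop uses neither the product structure nor the completion. With $\mathbb Q:=p/|p|$, it gives
$$D\le1+\frac\delta2,\qquad\kappa(\mathbb Q)+\frac\delta2\mathbb Q[\ell]\le D+\frac{\delta^2}2.$$
Hence $\kappa(\mathbb Q)\le1+\delta$, which is the bound on the marginals.

By (2.1) and (6.2), the function $\bar v(o)+\bar h^\otimes+\frac2{\delta W}\big(\pi-v(o)-h^\otimes\big)$ dominates $c$, and it has the required form. Since $\kappa(\mathbb Q)\ge1$, its price satisfies
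$$\bar v(o)+\frac2\delta(1-D)\le\bar v(o)-\mathbb Q[\ell]+\delta=\mathbb Q[c]+\delta.\qquad\square$$

## 7 Examples

**Example 7.1 (a small marginal error does not certify the price).** Let $\mu=\nu$ be uniform on $\{0,\dots,n\}$, and let $c:=\mathbf 1_{\{x\ne y\}}$. The identity is the only martingale coupling, so $\mathbf S(c)=0$.

Consider the martingale $\mathbb Q$ that starts from $\mu$, jumps from $x$ to each of $x\pm1$ with probability $2x(n-x)/n^2$, and otherwise stays at $x$. Its second marginal has density $1-4/n^2$ with respect to $\nu$ at the interior points, and $1+2(n-1)/n^2$ at the two ends. The $\ell^1$ error on this marginal, which is the stopping criterion in [14, Section 7.1], is $O(n^{-2})$. Yet $\mathbb Q[c]=2(n-1)/(3n)$. Thus the calendar spreads cannot be removed from Corollary 3.2.

**Example 7.2 (a lower bound).** Let $\mu$ and $\nu$ be uniform on the regular grids with $n\ge2$ points of $[-\frac16,\frac16]$ and $[-1,1]$, endpoints included. The variance $s^2$ of $\nu$ is at least $1/3$. Hence $(1+xy/s^2)\,\mu\otimes\nu$ is a martingale coupling that gives mass at least $1/(2n^2)$ to each pair.

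Consider an algorithm that always returns a superhedge with price at most $\mathbf S(c)+\delta$ when $0\le c\le1$. On the input $c=0$, its superhedge is at least $1$ on at most $2\delta n^2$ pairs. It must have read $c$ at all the other pairs, since the value at an unread pair could have been $1$. It therefore needs at least $(1-2\delta)n^2$ operations.

**Example 7.3 (path-dependent payoffs).** Let $d=1$, and let all the marginals be supported on a common grid of $n\geq2$ points. There may be $n^{T+1}$ paths.

For a barrier option, the state is the price together with one bit, and Theorem 5.1 gives $O(\delta^{-2}T^2n^2\ln^2(nT))$ operations. For a lookback option, the state is the price together with the running maximum, and the theorem gives $O(\delta^{-2}T^2n^3\ln^2(nT))$ operations.
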